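\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\guc}{\gamma_{\rm uc}}
\newcommand{\gx}{\gamma_{\rm xor}}
\newcommand{\gc}{\gamma_{\rm c}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dep}{\operatorname{dep}}

\begin{document}

\title{The Exact Easy/Hard Boundary for Refuting Random 1-in-$K$ SAT\\
by Resolution and Gaussian Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the cost of certifying unsatisfiability in random 1-in-$K$ SAT, with
$N$ variables, average connectivity $\gamma$ and probability of negation
$\epsilon$. Unit-clause propagation gives a short certificate above a line
$\guc(\epsilon)$, and Gaussian elimination gives one above the XOR-SAT threshold
$\gx$. For all fixed $K\ge3$ and $\epsilon$, we prove that $\min(\guc,\gx)$ is
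the exact Easy/Hard boundary for two classes of refutations that combine these
methods. Below it, resolution needs $e^{\Omega(N)}$ steps, even if it may discard
for free every partial assignment that does not extend to an integer solution of
the clause equations. Search trees that branch on arbitrary linear forms modulo a
fixed prime need $\exp(N^{1-o(1)})$ leaves. One ingredient is that the random
sparse linear system is solvable over the integers, hence modulo all integers at
once, exactly up to $\gx$. For Exact 3-Cover, these refutations have a Hard-UNSAT
phase which ends exactly at $\gamma=2.7538\ldots$. The results are unconditional,
but concern these classes of refutations and not arbitrary algorithms.
\end{abstract}

\maketitle

\section{Introduction and motivation}

The phase diagram of a random constraint satisfaction problem should tell us
where the instances are satisfiable, and also where this is hard to decide. On
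the unsatisfiable side, hardness can be measured by the length of a refutation.
Random 3-SAT needs exponentially long resolution refutations at every constant
density \cite{CSz}. In $(2+p)$-SAT \cite{ABM}, and in some other ensembles
\cite{MS}, the length drops from exponential to polynomial at the point where
chains of implications percolate.

Raymond, Sportiello and Zdeborov\'a \cite{RSZ} found a richer situation in
1-in-3 SAT with a probability of negation $\epsilon$. Their diagram has two
unrelated sources of Easy-UNSAT behaviour. One is the percolation of unit clauses,
known from \cite{ACIM} in the symmetric case. The other is algebraic: each clause
implies a parity equation, so that Gaussian elimination refutes the formula above
the XOR-SAT threshold. At small $\epsilon$ a large unsatisfiable region is covered
by neither method.

One may hope to enter this region by using the two methods better. A clause is an
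equation over the integers, so any modulus can replace 2, including a very large
one adapted to the instance. Elimination can be repeated inside a clause-learning
solver \cite{SNC}. One can also branch on the values of linear forms instead of
single variables \cite{IS}. We prove that none of these moves the boundary.

The usual lower-bound methods do not give this result. They rely on the expansion
of small sets of clauses \cite{CSz,BSW,AR}, which holds on both sides of the
XOR-SAT threshold. In particular, the lower bounds for branching on parities that
come from polynomial calculus \cite{AR,GK} need constraints that imply no parity
equation. Our proof joins a global property of the linear system, valid up to the
XOR-SAT threshold, to a local property of the Boolean solutions, valid up to the
unit-clause line.

\subsection{The model}

Fix $K\ge3$, $\epsilon\in[0,1/2]$ and $\gamma>0$. The formula $F$ has $N$
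variables $x_v\in\{0,1\}$ and $M$ independent clauses, where $M$ is Poisson with
mean $\gamma N/K$. A clause has $K$ distinct uniformly random variables, each
negated independently with probability $\epsilon$. It is satisfied when exactly
one literal is true. Put $J_{av}=-1$ if $v$ is negated in clause $a$, and
$J_{av}=+1$ otherwise. The clause is then the equation
\begin{equation}
\label{lin}
\sum_{v\in a}J_{av}x_v=1-\#\{v\in a: J_{av}=-1\},
\end{equation}
and we write $Ax=b$ for the whole system. ``With high probability'' (w.h.p.)
refers to $N\to\infty$. Constants may depend on all fixed parameters.

The two lines of interest are
\[
\guc=\frac{1}{2(K-1)\epsilon(1-\epsilon)},\qquad
\gx=\inf\Big\{\gamma:\ \rho-\gamma\rho^{K-1}+\big(1-\tfrac1K\big)\gamma\rho^K<0\Big\},
\]
where $\rho$ is the largest root of $\rho=1-e^{-\gamma\rho^{K-1}}$ and
$\guc=\infty$ at $\epsilon=0$. Thus $\gx$ is the $K$-XOR-SAT threshold
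\cite{DM,PS}. We set $\gc=\min(\guc,\gx)$.

We consider two classes of refutations. The word \emph{clause} always means a
1-in-$K$ constraint; an OR of literals is called a \emph{disjunction}.
\begin{description}
\item[Resolution with linear lemmas:] The empty disjunction is derived by
resolution and weakening, and lines may be reused. The axioms are the usual
encoding of each clause (one literal is true, no two are true) and the
\emph{linear lemmas}. A linear lemma is any disjunction whose falsifying partial
assignment has no extension to a solution $x\in\Z^N$ of $Ax=b$. This can be tested
in polynomial time \cite{KB}. It includes every conflict and every implied value
found by elimination over the rationals, or modulo any integer.
\item[Linear splitting trees modulo a prime $p$:] Let $V\subseteq\F_p^N$ be the
solution set of $Ax=b$ modulo $p$. Each internal node asks for the value of an
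arbitrary linear form and has $p$ children. Each leaf names a clause $a$ such that
no point of $V$ giving the answers on the branch is Boolean on $a$ and satisfies
$a$.
\end{description}

\subsection{Main results and organization of the paper}

We first locate the threshold of the integer relaxation.

\begin{theorem}
\label{thZ}
If $\gamma<\gx$, then w.h.p.\ the map $A:\Z^N\to\Z^M$ is onto. If $\gamma>\gx$,
then w.h.p.\ $Ax=b$ has no integer solution.
\end{theorem}

The threshold was known over each fixed finite field \cite{DM,PS,ACGM}, and finite
commutative rings are studied in \cite{GM}. Theorem~\ref{thZ} controls all primes
at once, including those that are exponentially large in $N$. Our main results are
the following two.

\begin{theorem}
\label{thRes}
If $\gamma<\gc$, there is $c>0$ such that w.h.p.\ every resolution refutation of
$F$ with linear lemmas has at least $e^{cN}$ lines. If $\gamma>\gc$, then w.h.p.\
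there is one with $O(N)$ lines.
\end{theorem}

\begin{theorem}
\label{thTree}
Fix a prime $p$ and $\zeta\in(0,1)$. If $\gamma<\gc$, then w.h.p.\ every linear
splitting tree modulo $p$ for $F$ has at least $2^{N^{1-\zeta}}$ leaves. If
$\gamma>\gc$, then w.h.p.\ there is one with $O(N)$ leaves.
\end{theorem}

For $p=2$ the free use of $V$ at the leaves saves only a factor $O(N)$ in size.
Indeed, when the answers contradict a sum of equations, a binary search on partial
sums finds a violated equation. So $\gc$ is also the threshold for tree-like
resolution over parities, the system Res($\oplus$) of \cite{IS}. We show in
addition that for $\gamma<\gc$, w.h.p.\ every Res($\oplus$) refutation, tree-like
or not, has a line with at least $N^{1-\zeta}$ equations.

The hard region contains unsatisfiable formulas for every $K$. A fixed assignment
satisfies a random clause with probability at most
$(1-1/K)^{K-1}+o(1)\le4/9+o(1)$. Hence $F$ is w.h.p.\ unsatisfiable for
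$\gamma>0.855K$, whereas $\gx>0.917K$ \cite{DM,PS}. For $K=3$ the boundary $\gc$
equals $2.7538\ldots$ up to $\epsilon\simeq0.101$, and
$1/(4\epsilon(1-\epsilon))$ beyond. For Exact 3-Cover ($\epsilon=0$), the better
upper bound of \cite{KSM} places the whole interval $1.932<\gamma<2.7538$ in the
Hard-UNSAT phase of these refutations.

Section~\ref{secZ} treats the integer system. Section~\ref{secLoc} describes small
subformulas below the unit-clause line. The two lower bounds are proved in
sections~\ref{secRes} and~\ref{secTree}. Appendix~\ref{appA} contains a counting
estimate. Appendix~\ref{appB} gives the short refutations, which are essentially
those of \cite{RSZ}.

\section{The linear system over the integers}
\label{secZ}

For a set $T$ of clauses, $\var(T)$ denotes the set of its variables. A variable is
\emph{private} in $T$ if it occurs in exactly one clause of $T$, and \emph{shared}
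if it occurs in more. A clause is \emph{inside} a set of variables if all its
variables belong to that set.

\begin{lemma}
\label{exp}
For every $\gamma$ there is $\delta_1>0$ such that w.h.p.\ every set of
$t\le\delta_1N$ clauses has at least $t/2$ private variables.
\end{lemma}

\begin{proof}
The expected number of $t$-sets with at most $(K-5/4)t$ variables is at most
$(CN/t)^t(Ct/N)^{5t/4}$ for a constant $C$. The sum over $1\le t\le\delta_1N$ is
$o(1)$ for small $\delta_1$. Any other $t$-set has at least
$2(K-5/4)t-Kt\ge t/2$ private variables.
\end{proof}

We use the following known fact \cite{ACGM}; see also \cite{CEGHR}. \emph{For each
fixed prime $p$, the rank of $A$ modulo $p$ is w.h.p.\ equal to $M$ if
$\gamma<\gx$, and at most $M-\Omega(N)$ if $\gamma>\gx$.}

The next lemma says that, below $\gx$, the linear system constrains a small set of
variables only through a small set of clauses.

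\begin{lemma}
\label{ext}
Let $\gamma<\gx$. There is $\delta_0>0$ such that w.h.p.\ every set $U$ of at most
$\delta_0N$ variables lies in a set $\bar U$ with the following properties. It has
at most $(2K+1)|U|$ variables, and at most $2|U|$ clauses are inside it. The matrix
obtained from $A$ by deleting these clauses and the columns of $\bar U$ is onto
over $\Z$.
\end{lemma}

Consequently every solution on $\bar U$ of the equations inside $\bar U$ extends to
a solution of $Ax=b$, both over $\Z$ and modulo any prime. The case $U=\emptyset$
is the first half of Theorem~\ref{thZ}. In the proof we bound the number of
dangerous primes by the size of a determinant and then remove them with fresh
randomness, a device used for other random matrices in \cite{LP,NW}.

\begin{proof}
Choose $\gamma'\in(\gamma,\gx)$ and define $\lambda$ by
$\gamma=(1-\lambda)^2\gamma'$. We obtain $F$ from a formula $F'$ of connectivity
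$\gamma'$ by two rounds of deletion. In each round, every clause is deleted
independently with probability $\lambda$. Let $A'$ be the matrix of $F'$, take
$\delta_1$ from Lemma~\ref{exp} for $\gamma'$, and put $\nu=\lambda\delta_1/16$.

\emph{The left kernel is small for all primes.} W.h.p.\ $A'$ has full row rank
modulo 2. It then has a nonzero maximal minor, of absolute value at most $K^{N/2}$
by Hadamard's inequality. If the left kernel modulo $p$ has dimension $j$, then
$p^j$ divides this minor. So $j\le\nu N$ for all $p$ above a constant. For the
finitely many other primes, w.h.p.\ $j=0$. We now fix an $F'$ with these properties
and with that of Lemma~\ref{exp}.

\emph{Definition of $\bar U$.} Call $T\subseteq F'$ \emph{blocked} if all its
private variables are in $U$. A blocked set of size at most $\delta_1N$ has size at
most $2|U|$, and a union of blocked sets is blocked. Thus, for
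$\delta_0\le\delta_1/4$, there is a largest blocked set $T_U$ among those of size
at most $\delta_1N$. Put $\bar U=U\cup\var(T_U)$. By maximality, the clauses of
$F'$ inside $\bar U$ are those of $T_U$.

Let $A_U$ be $A'$ without the rows $T_U$ and the columns $\bar U$. For small
$\delta_0$, its left kernel modulo any prime has dimension at most
$\nu N+|\bar U|\le2\nu N$. If $Y$ is the support of a nonzero vector of this
kernel, then $T_U\cup Y$ is blocked. Therefore $|Y|>\delta_1N/2$.

\emph{One round of deletion kills such a kernel.} Reveal, one at a time, whether a
row in the support of the current kernel is deleted. As long as the kernel is
nonzero and at most $\delta_1N/2$ rows have been revealed, there is a new row to
reveal. Each deletion lowers the dimension by one. The kernel thus survives with
probability at most
\[
\Pr\big[{\rm Bin}(\lfloor\delta_1N/2\rfloor,\lambda)<2\nu N\big]\le e^{-c_0N},
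\]
where $c_0>0$ depends on neither the prime nor $\delta_0$.

Apply this with $p=2$ in the first round. What is left of $A_U$ then has a nonzero
maximal minor, with at most $N\log_2K$ prime factors. Its rows are independent
modulo every other prime. Apply the second round to each of these prime factors.
Except with probability $O(Ne^{-c_0N})$, the final matrix has independent rows
modulo every prime, and so is onto over $\Z$. For small $\delta_0$ there are at
most $e^{c_0N/2}$ sets $U$, and a union bound ends the proof.
\end{proof}

\section{Small subformulas below the unit-clause line}
\label{secLoc}

\subsection{Leaves, hinges and cells}

Let $T$ be a set of clauses. A \emph{leaf} of $T$ is a clause with at most one
shared variable. A \emph{link} is a variable that occurs in exactly two clauses of
$T$, each of which has exactly two shared variables. A link with the same sign in
both clauses is a \emph{hinge}. A \emph{cell} is a leaf, or the pair of clauses of
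a hinge. Its \emph{interior} consists of its private variables and, in the second
case, the hinge.

Interior variables occur in no clause of $T$ outside the cell. A cell can be
satisfied through its interior, whatever the other values. We make the literal of
the hinge false, if there is one. In each clause we then make one private literal
true if no shared literal is true, and all the other private literals false. We fix
one such rule and call it \emph{resetting} the cell.

Let $r(T)$ be the number of leaves and hinges. A cell shares a clause with at most
two other cells, so a maximal family of disjoint cells has at least $r(T)/3$
members. Define the \emph{excess} $e(T)=(K-1)|T|-|\var(T)|$, and write
$e_+=\max(e,0)$. The following estimate is in the spirit of \cite{ABM,MS} and is
proved in appendix~\ref{appA}.

\begin{lemma}
\label{count}
Let $\gamma<\guc$. There is $\delta>0$ such that:
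(a) w.h.p.\ every set of at most $\delta N$ clauses is satisfiable;
(b) for every $\eta>0$ there is $c>0$ such that w.h.p.\ every $T$ with
$\eta N\le|T|\le\delta N$ has $r(T)>cN+5e(T)_+$.
\end{lemma}

We take $\delta\le\delta_1$. Two variables are adjacent if they share a clause of
$F$, and $B(v,d)$ is the ball of radius $d$ around $v$. Put
\[
R=\lfloor\ln\ln N\rfloor,\qquad \chi=(K\ln N)^{10R}=N^{o(1)}.
\]
Call $v$ \emph{tree-like} if the clauses meeting $B(v,10R)$ form a forest, that is,
if their factor graph has no cycle. An \emph{implication path} of length $D$ ending
at $u_D$ consists of distinct clauses $a_1,\dots,a_D$ and distinct variables
$u_i\in a_i$, where for $i<D$ the variable $u_i$ occurs with opposite signs in
$a_i$ and $a_{i+1}$. The expected number of these paths is
$O(N(\gamma/\guc)^{D-1})$. Routine first and second moment estimates give the
following, w.h.p.\ for $\gamma<\guc$.
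\begin{itemize}
\item All degrees are at most $\ln N$, so $|B(v,10R)|\le\chi$. All but $o(N)$
variables are tree-like.
\item The squared degrees sum to $O(N)$. So only $o(N)$ variables lie within a
fixed distance of a set of size $o(N)$.
\item For every $\eta>0$ there is $D$ such that at most $\eta N$ variables end an
implication path of length $D$.
\end{itemize}

From here to the end of section~\ref{secTree} we assume $\gamma<\gc$, and the
reasoning is deterministic. By diagonalization there are events of probability
$1-o(1)$ on which Lemmas~\ref{exp}--\ref{count} and the properties above hold, for
each fixed $\eta$ and all large $N$. We consider an arbitrary sequence of formulas
in these events, with $N\to\infty$ along any subsequence. The notation $o(N)$
refers to this sequence.

\subsection{Unit-clause propagation from a small set}

A \emph{run} of propagation starts from a partial assignment. Each step uses a
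clause that still has an unassigned variable, in one of two ways:
\begin{itemize}
\item[(R1)] if a literal is true, all unassigned literals are made false;
\item[(R2)] if $K-1$ literals are false, the last one is made true.
\end{itemize}

\begin{lemma}
\label{prop}
For every set $S$ of $o(N)$ variables there are sets
$S\subseteq S^*\subseteq Z(S)$, of size $o(N)$, such that every run from any
assignment of $S^*$ stays in $Z(S)$.
\end{lemma}

\begin{proof}
Start with $S^*=S$ and $T=\emptyset$. Suppose some run from an assignment of $S^*$
uses (R2), for the first time at a clause $a$. Trace two false literals of $a$ back
to $S^*$, through the (R1) steps that caused them. This gives two implication
paths, which may be empty or overlap. Let $E$ consist of their clauses and $a$. Add
$E$ to $T$ and $\var(E)$ to $S^*$, and repeat.

Each clause of $E$ had a variable outside $S^*$, so it is new in $T$. Taken in the
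order of the run, the path clauses bring at most $K-1$ new variables each, and $a$
brings at most $K-2$. After $j$ repetitions, therefore, $e(T)\ge j-|S|$.

All but at most five clauses of $E$ are inner clauses of a path. Such a clause has
two shared variables that occur with both signs, so it is not a leaf and contains
no hinge. A hinge lies in two clauses, and a clause contains at most two hinges.
Hence
\[
r(T)\le5j\le5e(T)_++o(N).
\]
By Lemma~\ref{count}(b), $|T|$ never lies in $[\eta N,\delta N]$, for any fixed
$\eta$. Implication paths have length $o(N)$, so $|T|$ cannot jump over this
interval. The procedure thus stops with $|S^*|=o(N)$.

Runs from $S^*$ now use only (R1). For every $D$, a variable they assign is within
distance $D$ of $S^*$ or ends an implication path of length $D$. So the set $Z(S)$
of all variables assigned in such runs, including $S^*$, has size $o(N)$.
\end{proof}

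We add to $Z(S)$ the $o(N)$ variables that are not tree-like.

\subsection{A local repair map}
\label{secPhi}

Let $|T|\le\delta N$ and let $X\supseteq\var(T)$ be a set of variables. Put
$T_0=T$. For $0\le j<R$, obtain $T_{j+1}$ by removing a maximal family of disjoint
cells of $T_j$. By Lemma~\ref{count}(b), for each $\eta$ a constant number of rounds
brings the size below $\eta N$. In particular $|T_R|=o(N)$. In what follows, ``cell''
means one of the removed cells, with the interior it had when it was removed.

We define $\Phi:\{0,1\}^X\to\{0,1\}^X$, and call the input coordinates
\emph{seeds}. Starting from $y$, go through the rounds $j=R-1,\dots,0$, and reset
every cell of round $j$ that is violated at that moment. A variable lies in at most
one interior, and resetting a cell of round $j$ affects no other clause of $T_j$.
Cells have diameter at most 2. This gives two properties.
\begin{itemize}
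\item If $y$ satisfies $T_R$, then $\Phi(y)$ satisfies $T$.
\item The value $\Phi(y)_v$ depends only on the seeds in $B(v,2R)$. It equals $y_v$
if $y$ satisfies the clauses of $T$ inside this ball.
\end{itemize}

Call $S\subseteq X$ \emph{closed} if it contains $\var(T_R)$ and all variables of
every cell whose interior it meets. The restriction of $\Phi(y)$ to a closed $S$
depends only on the seeds in $S$. It equals $y$ there if $y$ satisfies the clauses
of $T$ inside $S$.

The smallest closed superset of a set of size $o(N)$ has size $o(N)$. Indeed, for
each fixed $j$, all its variables are in $\var(T_j)$ or within distance $2j$ of the
original set.

\begin{lemma}
\label{flip}
Let $S$ be closed of size $o(N)$, let $x$ be a solution of $T$, and let
$v\in X\setminus Z(S)$. Then some solution of $T$ differs from $x$ at $v$, and
agrees with $x$ on $S$ and outside $B(v,4R)$.
\end{lemma}

\begin{proof}
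The clauses of $T$ inside $B(v,2R)$ form a forest. Fix $S^*\cap X$ as in $x$ and
propagate in this forest. The values obtained agree with $x$, and $v$ is not
reached. What remains is a forest of exactly-one constraints, each with at least two
literals. Such a forest can be solved outwards from either value of any given
variable.

Solve it with the value $1-x_v$ at $v$, and let $y$ equal $x$ elsewhere. By the
properties above, $\Phi(y)$ is the required solution.
\end{proof}

\section{Resolution with linear lemmas}
\label{secRes}

We prove the lower bound of Theorem~\ref{thRes} by the width method
\cite{BSW,AD}. Linear lemmas can be arbitrarily wide, and Lemma~\ref{flip} is needed
to deal with this.

\subsection{Consistent partial assignments}

Put $s=\delta N/2$. Call a partial assignment \emph{consistent} if it extends to a
solution of every set of at most $s$ clauses. Choose $w=c_1N$, with $c_1>0$ so small
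that $w\le\delta_0N$, $2w\le s$, and every $T$ with $s<|T|\le2s$ has more than $w$
disjoint cells. We use the following observation twice.

$(*)$ \emph{Let $|U|\le w$. Let $T$ be a union of clause sets, each minimally
unsatisfiable under some partial assignment with domain in $U$. If $|T|\le2s$, then
$|T|\le s$.}

Otherwise some cell of $T$ has its interior disjoint from $U$. This cell can always
be reset, so none of the minimal sets contains one of its clauses, a contradiction.

Let $\mathcal A$ be the family of consistent assignments of at most $w$ variables. It
contains the empty assignment by Lemma~\ref{count}(a), and is closed under
restriction. It has three further properties.

\emph{Extension.} If $\alpha\in\mathcal A$ and $|\alpha|\le w-1$, then $\alpha$
extends in $\mathcal A$ to any further variable. By $(*)$, $\alpha$ extends to a
solution of every set of at most $2s$ clauses. So the two values of the variable
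cannot both be excluded by sets of at most $s$ clauses.

\emph{No member falsifies an axiom.} This is clear for the encoding of a clause. If
$\alpha\in\mathcal A$ has domain $U$, it extends to a solution of the at most $2w$
clauses inside $\bar U$. By Lemma~\ref{ext} it extends to an integer solution of
$Ax=b$, so it falsifies no linear lemma.

\emph{Few variables are forced.} Say that $\beta\in\mathcal A$ \emph{forces} an
unassigned variable $v$ if one of its values makes $\beta$ inconsistent. If
$|\beta|=o(N)$, then $\beta$ forces fewer than $w/2$ variables for large $N$.

Suppose not, and choose $\lceil w/2\rceil$ forced variables. For each one, take a
minimal set $T_v$ of at most $s$ clauses that excludes one of its values under
$\beta$. Since $\beta$ is consistent, $v\in\var(T_v)$. Adding these sets one at a
time and applying $(*)$, we see that their union $T$ has at most $s$ clauses. So
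$\beta$ extends to a solution $x$ of $T$.

Apply Lemma~\ref{flip} with a closed set $S$ of size $o(N)$ that contains the domain
of $\beta$. One of the chosen variables $v$ lies outside $Z(S)$. It takes both values
in solutions of $T$ that extend $\beta$, which contradicts $T_v\subseteq T$.

\subsection{The size bound}

If the lower bound fails for every $c>0$, there is a sequence of formulas as above
with refutations of $e^{o(N)}$ lines. Given $\beta\in\mathcal A$, call a literal
\emph{open} if it is unassigned and making it true keeps $\beta$ consistent. Call a
line \emph{wide} if $\beta$ does not satisfy it and it has at least $w/4$ open
literals.

Start with $\beta$ empty. Some open literal occurs in at least a fraction $w/(8N)$ of
the wide lines. Make it true and repeat. No new line becomes wide, so after $o(N)$
steps there is no wide line.

By the extension property, add to $\beta$ the values of all variables that it forces.
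This gives $\beta^+\in\mathcal A$ with $|\beta^+|\le w/2+o(N)$. A line not satisfied
by $\beta^+$ has fewer than $w/4$ literals unassigned by $\beta^+$, since each of
them was open for $\beta$.

Now walk backwards from the empty line. We keep an assignment $\alpha\in\mathcal A$
that extends $\beta^+$, falsifies the current line, and assigns no other variable. At
a resolution step, extend $\alpha$ to the resolved variable, move to a falsified
premise, and restrict $\alpha$. At a weakening step, just restrict. Throughout,
$|\alpha|\le3w/4+o(N)$. The walk ends at a falsified axiom, which is impossible.
\hfill$\square$

\section{Branching on linear forms}
\label{secTree}

Fix $p$ and $\zeta$. In this section put $w=N^{1-\zeta}$ and
$s=\min(\delta_0,\delta/2)N/p$. An affine subspace $W\subseteq V$ is
\emph{$t$-consistent} if, for every set $U$ of at most $t$ variables, some point of
$W$ is Boolean on $U$ and satisfies the clauses inside $U$. Codimensions are taken in
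$V$. The main step is the following.

\begin{lemma}
\label{gap}
For large $N$, every $s$-consistent $W$ of codimension at most $w$ is
$ps$-consistent.
\end{lemma}

Resetting one cell is no longer enough, because a single linear form may involve
every variable. Instead we use many well-separated seeds of $\Phi$ as independent
switches, and tune the forms with them.

\subsection{Linear forms and local moves}

Keep $T$, $X$ and $\Phi$ as in section~\ref{secPhi}. A \emph{kernel vector} is an
element of $\F_p^X$ that solves the homogeneous equations of $T$.

\begin{lemma}
\label{hull}
Consider a forest of exactly-one constraints, each with at least two literals. A
linear form over $\F_p$ that is constant on its Boolean solutions is a combination of
its rows.
\end{lemma}

\begin{proof}
If there is no constraint, the form is zero. Otherwise take a constraint $a$ with at
most one shared variable. The other constraints have a solution in which the shared
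literal of $a$, if any, is false. Any private literal of $a$ can then be the true
one. So the form has the same coefficient on all these literals, and subtracting a
multiple of row $a$ removes them. Every solution of the other constraints extends to
$a$, and we conclude by induction.
\end{proof}

\begin{lemma}
\label{level}
Let $S$ be closed of size $o(N)$. There are a set $Z$ of size $o(N)$ with
$S\subseteq Z\subseteq X$, a set $I\subseteq X\setminus Z$, and kernel vectors $u^i$
for $i\in I$, such that:
\begin{itemize}
\item[(i)] every kernel vector $u$ that vanishes on $Z$ equals
$\sum_{i\in I}u_iu^i$;
\item[(ii)] if $f$ is a linear form with $f(u^i)\ne0$ and $y$ satisfies $T_R$, then
$f(\Phi(y))$ can be changed by altering only seeds in $B(i,7R)\setminus S$.
\end{itemize}
\end{lemma}

\begin{proof}
Starting from $T$, remove in each of $R$ rounds all clauses that have a private
variable outside $Z(S)$. Choose one such variable as the \emph{pivot} of each removed
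clause. By Lemma~\ref{exp}, a set of $t$ clauses loses at least $(t/2-|Z(S)|)/K$ of
them in one round. So $o(N)$ clauses remain. Let $Z$ consist of their variables and of
$Z(S)\cap X$. Let $I$ be the set of non-pivots outside $Z$.

No pivot lies in $Z$, and the removed equations are triangular in the pivots. Hence
there is a unique kernel vector $u^i$ that equals 1 at $i$ and 0 at all other
non-pivots. It is supported in $B(i,R)\setminus Z$, and (i) follows.

For (ii), put $x=\Phi(y)$. Let $\mathcal S$ be the set of solutions of $T$ that agree
with $x$ on $S$ and outside $B(i,5R)$. Substitute the variables that are constant on
$\mathcal S$. Since $i$ is tree-like, what remains is a forest as in
Lemma~\ref{hull}, with solution set $\mathcal S$. By Lemma~\ref{flip}, no variable in
the support of $u^i$ has been substituted. As $f(u^i)\neq0$, Lemma~\ref{hull} gives
$x'\in\mathcal S$ with $f(x')\ne f(x)$.

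It remains to produce $x'$ from suitable seeds. Let $D$ consist of the variables of
$X\cap B(i,5R)$ and the interiors of the cells meeting this ball, with $S$ removed.
Then $D\subseteq B(i,7R)\setminus S$, and every interior is either contained in $D$
or disjoint from it. Let $y'$ equal $x'$ on $D$ and $y$ elsewhere.

We check that $\Phi(y')=x'$, following the order in which $\Phi$ works. Variables in
no interior already have the right value. A cell with interior in $D$ is found
satisfied and is left alone. On any other cell $x'=x$, and $\Phi$ performs the same
step as it does for $y$.
\end{proof}

\subsection{Choosing independent switches}

The next statement is a case of the Aharoni--Berger theorem \cite{AB}. We include a
proof by Haxell's alternating argument \cite{Hax}.

\begin{lemma}
\label{hax}
Let $\mathcal M$ be a finite family of vectors in a finite-dimensional space, with a
reflexive and symmetric relation of conflict. Suppose that for every subspace $H$ of
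codimension $j\ge1$ spanned by members of $\mathcal M$, and every set of at most $2j$
members, some member outside $H$ conflicts with none of that set. Then $\mathcal M$
contains a basis of the space in which no two distinct members conflict.
\end{lemma}

\begin{proof}
Let $\mathcal I$ range over the conflict-free, linearly independent subfamilies of
maximum size, and suppose these are not bases. Given members $m_1,\dots,m_t$, let
$Y_i$ be the set of members of $\mathcal I$ in conflict with $m_i$, and put
$Y_{<i}=Y_1\cup\dots\cup Y_{i-1}$. Call the sequence a \emph{chain} if
$Y_i\ne\emptyset$ for $i<t$, and each $m_i$ lies outside the span of
$\mathcal I\setminus Y_{<i}$ and conflicts neither with an earlier term nor with a
member of $Y_{<i}$. The sets $Y_i$ are disjoint, so there are finitely many chains.

Choose $\mathcal I$ and a chain with $(|Y_1|,\dots,|Y_t|,\infty)$ lexicographically
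least. If all $Y_i$ were nonempty, the hypothesis would extend the chain. So
$Y_t=\emptyset$. By maximality, $m_t$ is a combination of members of $\mathcal I$.
Let $i<t$ be least such that this combination uses some $m\in Y_i$, and replace $m$ by
$m_t$ in $\mathcal I$. The spans of $\mathcal I\setminus Y_{<h}$ for $h\le i$ do not
change. So $m_1,\dots,m_i$ is still a chain, with a smaller $Y_i$. This is a
contradiction.
\end{proof}

We also use a theorem of Alon, Linial and Meshulam \cite{ALM}. \emph{There is $c_p$
such that, given at least $c_p\ln(n+1)$ bases of $\F_p^n$, every vector is the sum of
a subfamily of their union taken with repetitions.} For $p=2$ one basis is enough. Put
\[
\kappa=\lceil c_p\ln(N+1)\rceil,\qquad L_0=2\kappa\chi=N^{o(1)},\qquad L=N^{\zeta/2}.
\]

\subsection{Proof of Lemma~\ref{gap}}

Let $|U|\le ps$. Put $X=\bar U$ and let $T$ be the set of clauses inside $X$, so that
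$|T|\le\delta N$. By Lemma~\ref{ext}, $V$ projects onto the whole space
$V_T\subseteq\F_p^X$ of solutions of the equations of $T$. The projection of $W$ is
therefore
\[
\{x\in V_T:\ f(x)=c(f)\ \text{ for all } f\in\Lambda\},
\]
where $\Lambda$ is a space of linear forms of dimension at most $w$ and $c$ is linear
on $\Lambda$. It suffices to find a Boolean solution of $T$ in this set.

\emph{Step 1: the forms of small support.} We define closed sets
$S_0\subseteq S_1\subseteq\dots\subseteq S_q$ of size $o(N)$, where
$q=\lceil3/\zeta\rceil+1$. Let $S_0=\var(T_R)$. Given $S_j$, take $Z_j$, $I_j$ and the
vectors $u^i$ from Lemma~\ref{level}. For $G\subseteq I_j$ put
\[
\Lambda[G]=\{f\in\Lambda:\ f(u^i)=0\ \text{ for all } i\in I_j\setminus G\}.
\]
Let $G_j$ maximize $L\dim\Lambda[G]-|G|$; a related closure of linear forms appears in
\cite{EGI}. Comparison with $G=\emptyset$ gives $|G_j|\le Lw=o(N)$. Put
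$\Lambda_{j+1}=\Lambda[G_j]$, and let $S_{j+1}$ be the smallest closed superset of
$Z_j\cup G_j$.

By Lemma~\ref{level}(i), the forms of $\Lambda_{j+1}$ are determined on $V_T$ by the
coordinates in $S_{j+1}$. By maximality, for every $G\subseteq I_j$,
\begin{equation}
\label{spread}
\dim\Lambda[G_j\cup G]-\dim\Lambda_{j+1}\le|G|/L .
\end{equation}

Since $|S_q|\le s$, some point of $W$ is Boolean on $S_q$ and satisfies the clauses
inside it. Let $y^0$ equal this point on $S_q$, and 0 elsewhere. Then $\Phi(y^0)$ is a
solution of $T$ that agrees with the point on $S_q$. Hence
\begin{equation}
\label{right}
f(\Phi(y^0))=c(f)\qquad\text{for all } f\in\Lambda_q .
\end{equation}

\emph{Step 2: pinning seeds.} For a set $P$ of \emph{pins}, let $Q(P)$ be the set of
$y$ that agree with $y^0$ on $S_0\cup P$. We maintain $P$ and a subspace
$\Gamma\subseteq\Lambda$ such that $f\circ\Phi$ is constant on $Q(P)$ for all
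$f\in\Gamma$. Initially $P=\emptyset$ and $\Gamma=0$.

For a subspace $\Gamma'\subseteq\Lambda$, let $\dep(\Gamma')$ be the set of seeds on
which some $f\circ\Phi$, with $f\in\Gamma'$, depends as a function on $Q(P)$. As long
as there is $\Gamma'\supsetneq\Gamma$ with
$|\dep(\Gamma')|\le L_0\dim(\Gamma'/\Gamma)$, choose one that is minimal under
inclusion. Add $\dep(\Gamma')$ to $P$ and replace $\Gamma$ by $\Gamma'$. At the end,
\begin{equation}
\label{stop}
|\dep(\Gamma')|>L_0\dim(\Gamma'/\Gamma)\qquad
\text{whenever }\Gamma\subsetneq\Gamma'\subseteq\Lambda .
\end{equation}

For $1\le j\le q$ put $d_j=\dim\Gamma-\dim(\Gamma\cap\Lambda_j)$. Throughout the
procedure,
\begin{equation}
\label{pins}
|P\setminus S_j|\le L_0d_j .
\end{equation}
To see this, consider one step and put $\Gamma''=\Gamma+(\Gamma'\cap\Lambda_j)$. Since
$S_j$ is closed, $\dep(\Gamma'')\subseteq S_j$. If $\Gamma''=\Gamma'$, no pin is added
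outside $S_j$. Otherwise minimality gives
$|\dep(\Gamma'')|\ge L_0\dim(\Gamma''/\Gamma)$. At most $L_0\dim(\Gamma'/\Gamma'')$
pins are then added outside $S_j$, and $\dim(\Gamma'/\Gamma'')$ is exactly the
increase of $d_j$.

\emph{Step 3: the forms made constant have the right values.} Consider the final $P$
and $\Gamma$, and let $1\le j<q$. Suppose $f\in\Gamma$, $i\in I_j$ and $f(u^i)\ne0$.
By Lemma~\ref{level}(ii) applied to $y^0$, the ball $B(i,7R)$ must contain a pin
outside $S_j$. So all such $i$ lie in a set $G$ of size at most
$\chi|P\setminus S_j|$, and $\Gamma\subseteq\Lambda[G_j\cup G]$.
Equations~(\ref{spread}) and~(\ref{pins}) give, for large $N$,
\[
d_{j+1}\le\frac{\chi L_0}{L}\,d_j\le N^{-\zeta/3}d_j .
\]
As $d_1\le w<N$, we get $d_q=0$, that is, $\Gamma\subseteq\Lambda_q$. By
(\ref{right}), $f(\Phi(y))=c(f)$ for all $f\in\Gamma$ and all $y\in Q(P)$.

\emph{Step 4: tuning the other forms.} For $y\in Q(P)$ let $g(y)$ be the functional
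$f\mapsto f(\Phi(y))-c(f)$. By step~3 it belongs to the dual space
$E=(\Lambda/\Gamma)^*$. We need $y$ with $g(y)=0$.

A \emph{move} is a seed $i\notin S_0\cup P$ together with a point $y\in Q(P)$. Its
vector is the change of $g$ when $y_i$ goes from 0 to 1. This vector depends only on
the seeds in $B(i,4R)$. Take $\kappa$ copies of each move, one in each summand of
$E^\kappa$. Two of them conflict if their seeds are within distance $8R$.

We check the hypothesis of Lemma~\ref{hax}. A subspace of codimension $j\ge1$ spanned
by these vectors is a direct sum. One of its summands $H\subset E$ has codimension at
least $j/\kappa$. Write the annihilator of $H$ as $\Gamma'/\Gamma$. The seeds having a
move outside $H$ are exactly those of $\dep(\Gamma')$. By (\ref{stop}) there are more
than $L_0j/\kappa=2j\chi$ of them, while $2j$ moves rule out at most $2j\chi$ seeds.

We thus obtain $\kappa$ bases of $E$ made of moves whose seeds are more than $8R$
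apart. The balls of radius $4R$ around these seeds are disjoint. In each ball, set the
other seeds as in the corresponding move, and use $y^0$ elsewhere. Each output of
$\Phi$ depends on at most one chosen seed. So $g$ is now an affine function of the
chosen seeds, with the vectors of the moves as coefficients. By the theorem of
\cite{ALM}, some $0/1$ values of these seeds give $g(y)=0$. Then $\Phi(y)$ is the
required solution. \hfill$\square$

\subsection{Size and width}

Let $\mathcal W$ be the family of $s$-consistent subspaces of codimension at most $w$.
It contains $V$, by Lemmas~\ref{ext} and~\ref{count}(a). If $W\in\mathcal W$ has
codimension at most $w-1$ and $f$ is any linear form, then
$W\cap\{f=c\}\in\mathcal W$ for some $c$. Otherwise the union of $p$ witnesses of
inconsistency would contradict Lemma~\ref{gap}. We call this \emph{refining} $W$ by
$f$.

Say that $f=c$ is \emph{forced} on $W$ if no other value of $f$ gives an
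$s$-consistent subspace. It is then also forced on the subspaces of $W$. If $W$ has
codimension at most $w-3$, linear combinations of forced equations are forced. It is
enough to check this for the sum of $f=c$ and $f'=c'$. If $W\cap\{f+f'=d\}$ is
$s$-consistent, refine it by $f$ and then by $f'$. The values must be $c$ and $c'$, so
$d=c+c'$.

Suppose a splitting tree has at most $2^{w-K-3}$ leaves. Start at the root with $W=V$.
If the answer at a node is forced, follow it and leave $W$ unchanged. Otherwise at
least two answers are consistent. Take the one whose subtree has the fewest leaves, and
refine $W$ accordingly. Each refinement at least halves the number of leaves. We
therefore reach a leaf with $W\in\mathcal W$ of codimension at most $w-K-3$.

Let $a$ be the clause named at this leaf. Refine $W$ by the $K$ variables of $a$,
obtaining $W'$. By consistency, their values on $W'$ are Boolean and satisfy $a$. So
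no point of $W'$ gives all the forced answers on the branch. By linear algebra, some
combination $f=c$ of these answers has $f$ equal to a constant $c'\ne c$ on $W'$. Then
$W\cap\{f=c'\}\supseteq W'$ is $s$-consistent, although $f=c$ is forced. This is a
contradiction. Since $\zeta$ is arbitrary, the lower bound of Theorem~\ref{thTree}
follows.

Finally take $p=2$. A line of Res($\oplus$) is a disjunction of linear equations, and
is falsified on an affine subspace. The rules are semantic weakening and resolution on
a linear form. Suppose all lines of a refutation have at most $w-1$ equations.
Refinement then lets us walk backwards from the empty line, through lines whose
falsifying subspace in $V$ is $s$-consistent. No axiom has this property. This proves
the width bound stated in the introduction.

\section{Discussion and conclusions}

For every $K\ge3$ and every $\epsilon$, we have shown that the two certificates of
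\cite{RSZ} already give the whole Easy-UNSAT region of resolution with linear lemmas
and of linear splitting trees, apart from the boundary line itself. The two parts of
the boundary enter the proof separately. The unit-clause line is needed only for the
structure of small subformulas. The XOR-SAT threshold is needed only in
Lemma~\ref{ext}.

The bound of Theorem~\ref{thTree} is $\exp(N^{1-o(1)})$, and we do not know whether it
can be improved to $e^{\Omega(N)}$. For Res($\oplus$) refutations that are not
tree-like we bound the width, not the size.

Our results do not cover Gr\"obner bases, cutting planes, or linear and semidefinite
programming. The methods based on inequalities may well have a different boundary. For
Gr\"obner bases, it would be interesting to know whether Lemma~\ref{ext} has an
analogue for the multiples of the equations~(\ref{lin}) by monomials of low degree.

\appendix

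\section{Counting subformulas with few cells}
\label{appA}

We prove Lemma~\ref{count}. Consider sets $T$ with $t$ clauses, excess $e$ and
$r(T)\le r$. Let $m$ be the number of shared variables and $d_v$ their degrees in $T$.
Let $s_a$ be the number of shared variables in clause $a$, and put
$h=\sum_as_a=\sum_vd_v$. Then $h=t+m+e$, so that
\[
\sum_a(s_a-2)+\sum_v(d_v-2)=2e .
\]
Only leaves give negative terms. Hence $e\ge-r$, and
\begin{equation}
\label{irr}
\sum_a|s_a-2|+\sum_v(d_v-2)\le k:=2e+4r .
\end{equation}
It follows that $m\ge t-k/2$, and that at most $3k$ shared variables are not links.
So there are at least $t-4k$ links.

Put $\omega=2\epsilon(1-\epsilon)$ and fix a small $\xi\in(0,1/2)$. The expected
number of sets $T$ is bounded by the product of the following factors.
\begin{itemize}
\item The expected number of $t$-sets of clauses is $(\gamma N/K)^t/t!$.
\item By (\ref{irr}), the number of ways to choose the positions of the shared
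variables is at most $\xi^{-k}\big(\binom K2+2^K\xi\big)^t$.
\item Since $h-2m\le k$, the number of partitions of these $h$ positions into $m$
blocks of size at least two is
\[
\frac{h!}{m!}\,[z^h](e^z-1-z)^m\le\frac{h!}{m!}\,\xi^{-k}\,(e^\xi/2)^m .
\]
\item The variables follow a given pattern with probability at most
$(1+o(1))^tN^{-t-e}$.
\item Each link has opposite signs with probability $\omega$, independently. By
Markov's inequality, there are at most $r$ hinges with probability at most
$\xi^{-r}(\omega+\xi)^{t-4k}\le\xi^{-r-4k}(\omega+\xi)^t$.
\end{itemize}
For $h\ge1$ and either sign of $e$, we have $h!/(t!\,m!)\le2^{t+m}h^e$. Using also
$m\le Kt$, the product is at most
\[
\Big[(1+o(1))\,\frac{2\gamma}{K}\Big(\binom K2+2^K\xi\Big)e^{K\xi}(\omega+\xi)\Big]^t
\xi^{-6k-r}\max_h\,(h/N)^e .
\]
As $\xi\to0$ the bracket tends to $\gamma/\guc<1$. Fix $\xi$ so that it is below some
$\theta<1$ for large $N$, and put $C=\xi^{-25}$. We have $t\le h\le Kt$ if $e\ge0$ or
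if $r\le t/2$. The expected number is therefore at most
\begin{equation}
\label{bound}
\theta^tC^{r}(CKt/N)^e\quad\text{if } e\ge0,\qquad\qquad
\theta^t(CN/t)^{r}\quad\text{if } e<0 \text{ and } r\le t/2 .
\end{equation}
Take $\delta=1/(2KC^6)$.

For (b), let $\eta N\le t\le\delta N$ and $r=cN+5e_+$, with $c\le\eta/2$. Both
expressions in (\ref{bound}) are at most $\theta^{\eta N}(C/\eta)^{cN}$. This is
exponentially small for small $c$, and there are only $O(N^2)$ pairs $(t,e)$.

For (a), a minimal unsatisfiable set has no cell, so $r=0$ and $e\ge0$. The sum of
(\ref{bound}) over $e\ge1$ and $t\le\delta N$ is $O(1/N)$. If $e=0$, then (\ref{irr})
shows that $T$ is a disjoint union of cycles, in which each shared variable has
opposite signs in its two clauses. Orient the cycles. Make each shared variable satisfy
the clause that follows it, and make all private literals false. This satisfies $T$, a
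contradiction.

\section{Short refutations above the boundary}
\label{appB}

In both cases we expose first a subformula $F_1$ of connectivity $\gamma_1<\gamma$,
still above the relevant line, and then the remaining clauses.

\subsection{Above the unit-clause line}

Here $\epsilon>0$. A true literal implies the complements of the other literals in its
clauses. Explore in $F_1$ the consequences of a positive literal. Until $N^{3/4}$
literals have been found, ignoring the clauses that return to a known variable changes
the rates by a factor $1-o(1)$. The exploration is then a branching process. After the
first generation, its mean offspring is
$2(K-1)\epsilon(1-\epsilon)\gamma_1>1$. Let $\sigma>0$ be its survival probability.

Call a positive literal \emph{large} if it implies at least $N^{3/4}$ literals. This
has probability at least $\sigma-o(1)$. For fixed $D$, the fraction of positive
literals with at least $D$ consequences converges in probability to a constant
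$\sigma_D$, and $\sigma_D\downarrow\sigma$ as $D\to\infty$. The expected fraction that
have $D$ consequences without being large is at most $\sigma_D-\sigma+o(1)$. Hence
w.h.p.\ at least $\sigma N/2$ literals are large.

For a given large literal, one of the remaining clauses contains two of its
consequences, except with probability $e^{-\Omega(\sqrt N)}$. So w.h.p.\ every large
literal leads to a contradiction by propagation. W.h.p.\ one of the remaining clauses
also consists of $K$ large literals.

Query the variables of this clause. If it is satisfied, query in turn the consequences
of its true literal. An answer other than the implied one ends the branch at once. This
gives a splitting tree, and also a tree-like resolution refutation, of size $O(N)$.

\subsection{Above the XOR-SAT threshold}

Fix a prime $p$ and expose the rows of $F_1$ in order. The conditional probability that
a fresh row lies in the current row space modulo $p$ is nondecreasing. W.h.p.\
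$\Omega(N)$ rows depend on earlier ones. So at the end this probability is w.h.p.\ at
least a positive constant.

There are therefore $K-1$ literals and a sign which $\Omega(N)$ different variables
complete to a row of this space. The differences between these variables are constant
on the solution set of $F_1$ modulo $p$. If this set is empty we are done. Otherwise
$\Omega(N)$ of the variables are equal to each other on it. W.h.p.\ one of the
remaining clauses, $a$, consists of $K$ of these variables, with no negation.

No point of $V$ is then Boolean on $a$ and satisfies $a$, so a single leaf is a
splitting tree. If we choose $p$ dividing $K$, the equation of $a$ reads $0=1$ modulo
$p$. Thus $Ax=b$ has no integer solution, and the empty disjunction is a linear lemma.
This completes the proofs of Theorems~\ref{thZ}--\ref{thTree}.

\end{document}
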